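# A tractability threshold for anisotropic regularization of smooth P₀ box variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a $\mathbf P_0$-function on $R^n$ such that, in the maximum norm, $\|f(0)\|\le 1$ and both $f$ and its Jacobian are $1$-Lipschitz. For a positive vector $\boldsymbol\varepsilon$, the anisotropically regularized variational inequality on $[-1,1]^n$ has a unique solution $x(\boldsymbol\varepsilon)$. We show that the worst-case number of evaluations needed to locate this solution is governed by the deficit $D=\sum_i\max\{0,1-\varepsilon_i\}$. For large $D$, every randomized algorithm needs $\exp(c\sqrt{D/\ln D})$ evaluations to come within distance $1/2$ of $x(\boldsymbol\varepsilon)$. Conversely, $n^{O(D+1)}$ evaluations suffice if the accuracy and the parameters are at least $\exp(-n^{O(1)})$. For Tikhonov regularization this gives a sharp threshold at the Lipschitz constant: the number of evaluations is polynomial in $n$ for $\varepsilon\ge1$, and at least $\exp(n^{1/2-o(1)})$ for every fixed $\varepsilon<1$. For every fixed $\varepsilon<1$, the problem with $f$ given by a program is also at least as hard as finding the end of a verifiable line.

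*Keywords:* Box variational inequality problem; Anisotropic regularization; $\mathbf P_0$-function; Evaluation complexity; Totally nonnegative matrix

## 1. Introduction

Let $K=[-1,1]^n$ and let $f:R^n\to R^n$ be continuous. The box variational inequality problem $\mathrm{BVI}(f,K)$ asks for $x^*\in K$ with

$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in K. \tag{1.1}$$

We call $f$ a $\mathbf P_0$-function if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)[f_i(x)-f_i(y)]\ge0$. Given $\boldsymbol\varepsilon\in R^n_{++}$, put

$$f_{\boldsymbol\varepsilon}(x):=f(x)+(\varepsilon_1x_1,\dots,\varepsilon_nx_n).$$

This is the linear case of the anisotropic regularization of Sznajder [15]. For $\boldsymbol\varepsilon=\varepsilon\mathbf e$, where $\mathbf e$ is the vector of ones, it is Tikhonov regularization.

For a $\mathbf P_0$-function, $\mathrm{BVI}(f_{\boldsymbol\varepsilon},K)$ has exactly one solution $x(\boldsymbol\varepsilon)$. Facchinei and Kanzow [6] and Ravindran and Gowda [13] studied how regularized solutions approach the solution set. Sznajder and Gowda [16] and Sznajder [15] studied the weak Pareto minimality of their accumulation points.

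The purpose of this theory is to replace (1.1) by problems that are easier to solve. For monotone $f$, cutting plane methods do solve the regularized problems efficiently [12]. For $\mathbf P_0$-functions, the theory gives uniqueness for every $\boldsymbol\varepsilon>0$. We ask for which $\boldsymbol\varepsilon$ the unique solution can actually be found.

We normalize $f$ so that $\|f(0)\|\le1$ and both $f$ and $f'$ are $1$-Lipschitz in the maximum norm. The answer depends on the *deficit*

$$D=D(\boldsymbol\varepsilon):=\sum_{i=1}^n\max\{0,1-\varepsilon_i\}.$$

Let $Q$ be the number of evaluations of $f$ and $f'$ needed to locate $x(\boldsymbol\varepsilon)$ within distance $\eta\le1/2$. Theorem 5.1 shows that

$$\exp\big(c\sqrt{D/\ln D}\,\big)\le Q\le n^{O(D+1)}. \tag{1.2}$$

The first inequality holds once $D$ exceeds an absolute constant. The second holds when $\eta$ and all $\varepsilon_i$ are at least $\exp(-n^{O(1)})$. In that range, $Q$ is therefore quasi-polynomial in $n$ exactly when $D$ is polylogarithmic.

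In particular, a Tikhonov parameter equal to 99 percent of the Lipschitz constant leaves the problem intractable. A parameter above the Lipschitz constant turns it into a contraction problem for any $f$. So among fixed Tikhonov parameters, the $\mathbf P_0$-property moves the threshold for uniqueness down to zero, but does not move the threshold for tractability.

The closest published lower bounds concern neighboring classes. Hirsch, Papadimitriou and Vavasis [9] gave exponential bounds for general Lipschitz maps, with no $\mathbf P_0$ requirement. Quasi-polynomial lower bounds were recently proved for Tarski fixed points by Chen et al. [4], and for acyclic unique sink orientations by Baligács, Disser and Mosis [1]. Batziou et al. [2] showed that Tarski fixed points are hard under cryptographic assumptions.

The idea of forcing nested searches comes from [4,5]. The difficulty here is to do so while keeping all principal minors of the Jacobian nonnegative, which we achieve with totally nonnegative matrices. The upper bound combines two standard tools, Josephy's Newton method [10] and nested bisection (see [7,14]).

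## 2. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. The letters $c,C,C_1$ denote positive absolute constants.

**Definition 2.1.** Let $\mathcal F_n$ be the class of differentiable $\mathbf P_0$-functions on $R^n$ such that

$$\|f(0)\|\le1,\qquad \|f'(x)\|\le1,\qquad \|f'(x)-f'(y)\|\le\|x-y\|\quad\text{for all }x,y.$$

An *evaluation* returns $f(x)$ and $f'(x)$ at a chosen point. Let $Q(\boldsymbol\varepsilon,\eta)$ be the least $T$ for which some randomized algorithm makes at most $T$ evaluations and, for each $f\in\mathcal F_n$, returns a point within distance $\eta$ of $x(\boldsymbol\varepsilon)$ with probability at least $2/3$. Algorithms may use arbitrary measurable adaptive rules. Only evaluations are counted.

A $\mathbf P_0$-matrix is a matrix whose principal minors are nonnegative. We use the following known results.

**Theorem 2.2.**

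(a) *(Fiedler and Pták [8]) A matrix $M$ is a $\mathbf P_0$-matrix if and only if $M+P$ is nonsingular for every positive diagonal matrix $P$.*

(b) *(Moré and Rheinboldt [11]) A $C^1$ mapping on $R^n$ is a $\mathbf P_0$-function if and only if its Jacobian is everywhere a $\mathbf P_0$-matrix.*

(c) *([15, Corollary 3.4]) If $f$ is a continuous $\mathbf P_0$-function and $\boldsymbol\varepsilon>0$, then $\mathrm{BVI}(f_{\boldsymbol\varepsilon},K)$ has a unique solution.*

**Theorem 2.3** (Borsuk). *Let $A,\Phi:[-a,a]^d\to R^d$ be continuous. If $A$ is odd and $\|\Phi-A\|<\|A\|$ on the boundary, then $\Phi$ has a zero.*

A matrix is *totally nonnegative* if all its minors are nonnegative. By the Cauchy–Binet formula, products of such matrices are totally nonnegative.

We fix the cutoff function $\chi$ equal to $1$ on $(-\infty,0]$, to $1-10s^3+15s^4-6s^5$ on $[0,1]$, and to $0$ on $[1,\infty)$. It is nonincreasing and $C^2$, with $|\chi'|\le2$.

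## 3. Properties of the regularized problem

In this section we write $F=f_{\boldsymbol\varepsilon}$.

**Definition 3.1.** A point $x\in K$ is a *$\rho$-solution on* $I\subseteq\{1,\dots,n\}$ if, for all $i\in I$,

$$x_i>-1\ \Rightarrow\ F_i(x)\le\rho,\qquad x_i<1\ \Rightarrow\ F_i(x)\ge-\rho .$$

Thus $x(\boldsymbol\varepsilon)$ is the $0$-solution on the full index set. Put

$$\Gamma_I:=(2n+1)\prod_{i\in I}\max\{1,1/\varepsilon_i\}.$$

**Lemma 3.2.** *Let $f$ be a $1$-Lipschitz $\mathbf P_0$-function. If $x,y$ are $\rho$-solutions on $I$ and $|x_i-y_i|\le\rho$ for $i\notin I$, then $\|x-y\|\le\Gamma_I\rho$.*

**Proof.** We maintain a set $J$ and a bound $a$ such that $|x_j-y_j|\le a$ on $J$. Initially $J$ is the complement of $I$ and $a=\rho$.

Suppose that $x$ and $y$ differ outside $J$. Let $\bar y$ agree with $x$ on $J$ and with $y$ elsewhere. The $\mathbf P_0$-property gives $i\notin J$ such that $\sigma:=\operatorname{sgn}(x_i-y_i)\neq0$ and $\sigma[f_i(x)-f_i(\bar y)]\ge0$. Since $\|\bar y-y\|\le a$,

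$$2\rho\ge\sigma[F_i(x)-F_i(y)]\ge\varepsilon_i|x_i-y_i|-a .$$

We may therefore add $i$ to $J$ and replace $a$ by $(a+2\rho)\max\{1,1/\varepsilon_i\}$. The process ends after at most $n$ steps, with $a\le\Gamma_I\rho$. $\square$

**Proposition 3.3.** *Let $0<\eta\le1/2$. Let $\nu$ be the number of indices with $\varepsilon_i<1/2$, so that $\nu\le2D$, and put*

$$\ell:=\log_2\frac{2n}{\eta\,\min\{1,\varepsilon_1,\dots,\varepsilon_n\}}.$$

*For $f\in\mathcal F_n$, a deterministic algorithm finds a point within distance $\eta$ of $x(\boldsymbol\varepsilon)$ with at most $n^216^{D}\big(C(D+1)^2\ell\big)^{\nu+1}$ evaluations.*

**Proof.** Let $I_0=\{i:\varepsilon_i\ge1/2\}$ and $\Lambda=\Gamma_{I_0}$. Since $1/s\le4^{1-s}$ on $[1/2,1]$, we have $\Lambda\le(2n+1)4^D$.

*Solving on $I_0$.* Fix the coordinates outside $I_0$. A *Newton step* at $x$ replaces $f$ by its linearization at $x$ and returns a $0$-solution $x^+$ on $I_0$ of the resulting regularized problem. Such a point exists by Brouwer's theorem, and the step costs one evaluation.

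By Theorem 2.2(b), the linearization is a $1$-Lipschitz $\mathbf P_0$-function. If $x$ is a $\rho$-solution on $I_0$ with $\rho\le\Lambda^{-2}$, Lemma 3.2 gives $\|x^+-x\|\le\Lambda\rho$. The linearization error at $x^+$ is then at most $\Lambda^2\rho^2/2\le\rho/2$, so $x^+$ is a $\rho/2$-solution on $I_0$. The same holds when a constant vector is added to $f$.

Let $x^0$ vanish on $I_0$ and take the fixed values elsewhere. It is a $0$-solution on $I_0$ for the function $f-f(x^0)$, and $\|f(x^0)\|\le2$. Remove the constant $f(x^0)$ in $\lceil4\Lambda^2\rceil$ equal increments, with one Newton step after each. Every increment has norm at most $\Lambda^{-2}/2$, so the tolerance never exceeds $\Lambda^{-2}$. Each further Newton step halves it. We thus obtain a $\rho$-solution on $I_0$ with $O(\Lambda^2+\log_2(1/\rho))$ evaluations.

*The remaining coordinates.* Add them one at a time to form $I_0\subset I_1\subset\dots\subset I_\nu$. Put

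$$\Gamma=\Gamma_{I_\nu},\qquad \rho_\nu=\eta/\Gamma,\qquad \rho_{j-1}=\rho_j/(2\Gamma).$$

Then $\log_2\Gamma=O((D+1)\ell)$ and $\log_2(1/\rho_0)=O((D+1)^2\ell)$.

Suppose that we can compute $\rho_{j-1}$-solutions on $I_{j-1}$ for any values of the other coordinates. Let $I_j=I_{j-1}\cup\{i\}$, fix the coordinates outside $I_j$, and let $X(s)$ be the point computed with $x_i=s$. If $F_i(X(-1))\ge0$ or $F_i(X(1))\le0$, return that point. Otherwise bisection gives $s<s'\le s+\rho_{j-1}$ with

$$F_i(X(s))<0\le F_i(X(s')).$$

As $F_i$ is $2$-Lipschitz, Lemma 3.2 yields $|F_i(X(s))|\le2\Gamma\rho_{j-1}=\rho_j$. So $X(s)$ is a $\rho_j$-solution on $I_j$.

Each level makes $O(\log_2(1/\rho_0))$ calls to the preceding one, which gives the stated count. By Lemma 3.2, the final point is within $\Gamma\rho_\nu=\eta$ of $x(\boldsymbol\varepsilon)$. $\square$

## 4. Mappings with totally nonnegative Jacobians

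Fix $d\ge2$. We first construct a mapping in which one large argument conceals all later ones. For $t\in R^d$ and $1\le i,j\le d$, put $c_{ij}=\chi(|t_j|-i)$ and

$$a_{i,d+1}=0,\qquad a_{ij}=c_{ij}\,a_{i,j+1}+(1-c_{ij})\operatorname{sgn}t_j .$$

Define

$$A_i(t):=a_{i1},\qquad B(t):=\prod_{j=1}^d\chi(|t_j|-d-1).$$

These functions are $C^2$ and take values in $[-1,1]$. Their first and second partial derivatives are bounded by an absolute constant. The mapping $A$ is odd, and $B(t)=1$ for $\|t\|\le d+1$.

**Lemma 4.1.** *The following hold:*

(a) *$A'(t)$ is totally nonnegative.*

(b) *If $\|t\|\ge d+1$, then $\|A(t)\|=1$.*

(c) *On the set $|t_j|\ge d+2$, we have $B=0$, and $A$ depends only on $t_1,\dots,t_{j-1}$ and $\operatorname{sgn}t_j$.*

**Proof.** Part (a). We have

$$\frac{\partial A_i}{\partial t_j}=c_{i1}\cdots c_{i,j-1}\,\big|\chi'(|t_j|-i)\big|\,(1-a_{i,j+1}\operatorname{sgn}t_j)\ge0 .$$

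This entry can be nonzero only if $i<|t_j|<i+1$ and $|t_l|<i+1$ for all $l<j$. Hence nonzero entries at $(i,j)$ and $(i',l)$ with $l<j$ force $i'\le i$. So every minor equals the product of its diagonal entries.

Part (b). One of the $|t_l|$ is at least $d+1$. Therefore one of the $d$ intervals $(i,i+1)$, $1\le i\le d$, contains none of them. For this $i$, all $c_{il}$ belong to $\{0,1\}$ and at least one is $0$. Thus $A_i=\pm1$.

Part (c) follows from the definitions. $\square$

Next we need a matrix that stays totally nonnegative under triangular perturbations. Let $Z$ be the $d\times d$ matrix with ones on the superdiagonal and zeros elsewhere. Put $\beta=2d^3$ and $G=e^{\beta Z}$. Since $Z^d=0$, both $\|G\|$ and $\|G^{-1}\|$ are at most $\beta^d$.

**Lemma 4.2.** *If $U$ is upper triangular, with unit diagonal and entries in $[-1,1]$, then $UG$ is totally nonnegative.*

**Proof.** Consider subsets of $\{1,\dots,d\}$ of a fixed size $p$, and write $\Sigma I$ for the sum of the elements of $I$. A *move* increases one element by one, keeping the elements distinct. Let $N(I,J)$ count the sequences of moves from $I$ to $J$.

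By Cauchy–Binet, the matrices of $p\times p$ minors of $e^{sZ}$ form a one-parameter group. Its generator has entry $1$ at $(I,J)$ if one move takes $I$ to $J$, and entry $0$ otherwise. Hence

$$\det G_{IJ}=N(I,J)\,\frac{\beta^m}{m!},\qquad m=\Sigma J-\Sigma I\le d^2,$$

and the minor is zero if $m<0$.

Suppose that $\det U_{IL}\ne0$. Then $L$ dominates $I$ elementwise, so it can be reached from $I$ by $s=\Sigma L-\Sigma I$ moves. Thus $N(L,J)\le N(I,J)$, and

$$0\le\det G_{LJ}\le(d^2/\beta)^s\det G_{IJ}.$$

For fixed $I$ and $s$, each nonzero term in the expansions of the determinants $\det U_{IL}$ is specified by $p$ nonnegative displacements with sum $s$. There are at most $d^s$ such terms, each of modulus at most $1$. Since $\det U_{II}=1$,

$$\det(UG)_{IJ}=\sum_L\det U_{IL}\det G_{LJ}\ge\Big(1-\sum_{s\ge1}(d^3/\beta)^s\Big)\det G_{IJ}=0 .\qquad\square$$

**Definition 4.3.** A triple $(h,w,\mu)$ is *admissible* if $0<w\le1/(d+2)$, $\mu\ge1$, and $h:R^d\to R^d$ is a $C^2$ mapping such that:

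- $h_k$ depends only on $y_{k+1},\dots,y_d$;
- $\|h(y)\|\le1$ and $\|h'(y)\|\le1$ for all $y$;
- all second partial derivatives of $h$ are bounded by $\mu$.

We then write $t(y):=(y-h(y))/w$.

**Proposition 4.4.** *There are numbers $w,\mu$ with $\ln(\mu/w)\le Cd\ln d$, and a random $h$ making $(h,w,\mu)$ admissible, with the following property. Let $b=\pm1$ be a uniform sign independent of $h$. An algorithm that makes fewer than $2^d$ evaluations of*

$$y\mapsto\big(A(t(y)),\ bB(t(y))\big) \tag{4.1}$$

*guesses $b$ with probability at most $0.54$.*

**Proof.** *The random mapping.* Put

$$q=10^{-6}d^{-4},\qquad r_k=q^{d-k}\quad(0\le k\le d),\qquad w=\frac{r_0}{d+2}.$$

We use the seminorms $|y|_k=\max_{i>k}|y_i|$, with $|y|_d=0$. The function

$$\omega(s)=[1-\chi(4ds)]\,[1-\chi(4d(1-s))]$$

vanishes outside $(0,1)$, equals $1$ on $[\frac1{4d},1-\frac1{4d}]$, and satisfies $|\omega'|\le8d$. With independent coefficients $\xi_{kjv}$ uniform on $[-1,1]$, define

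$$h_k(y)=\frac{r_k}{8d^3}\sum_{j=0}^{d-1}\ \sum_{v\in\mathbb Z^{d-k}}\xi_{kjv}\prod_{i>k}\omega\Big(\frac{y_i}{r_k}-v_i-\frac jd\Big). \tag{4.2}$$

At a given $y$, at most one product is nonzero for each $j$. It follows that $(h,w,\mu)$ is admissible with $\mu=C/r_1$.

Each product has support of $|\cdot|_k$-diameter at most $r_k$. Moreover, at every $y$ some product in (4.2) equals $1$. Indeed, for each $i>k$, at most one $j$ puts $y_i/r_k-j/d$ within $1/(4d)$ of an integer, and there are fewer than $d$ such $i$.

*Tests.* A *test of level $k$* at a point $p$ reports whether $p_k-h_k(p)$ is above $27r_{k-1}$, below $-27r_{k-1}$, or neither. The third outcome is a *hit*. A hit also reveals all coefficients in (4.2) whose products have support meeting $\{y:|y-p|_k\le r_k\}$. So it determines $h_k$ on that set.

A hit of level $k$ is called

- *fresh* if its $|\cdot|_k$-distance from every earlier hit of level $k$ exceeds $2r_k$;
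- *promoted* if its $|\cdot|_k$-distance from every earlier promoted hit of level $k$ exceeds $12r_k$.

The first hit of each level is promoted.

*Simulation.* We answer the algorithm using tests alone. When it asks for an evaluation at $y$, we make a test of level $1$ at $y$. Whenever a test of level $k<d$ is a promoted hit, we make a test of level $k+1$ at the same point. If a hit of level $d$ occurs, we abort.

If we have not aborted, put $p^1=y$. As long as the test of level $k$ at $p^k$ was a hit, let $p^{k+1}$ be the earliest promoted hit of level $k$ with $|p^{k+1}-p^k|_k\le12r_k$. A test of level $k+1$ was made there. By induction,

$$|y-p^k|_{k-1}\le13r_{k-1}<r_k .$$

The sequence stops at some $k\le d$ whose test was not a hit. The hits at $p^1,\dots,p^{k-1}$ determine $t_1,\dots,t_{k-1}$ near $y$. The function $y_k-h_k(y)$ is $2$-Lipschitz for $|\cdot|_{k-1}$, so

$$|t_k(y)|>\frac{27r_{k-1}-26r_{k-1}}w\ge d+2,$$

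and its sign is the reported one. By Lemma 4.1(c), we obtain (4.1) near $y$ by replacing $t_k$ with $\pm(d+2)$ and $bB$ with $0$.

Thus, until it aborts, the simulation gives correct answers without using $b$. It suffices to show that it aborts with probability at most $0.04$.

*Fresh hits are rare.* Fix $k$, the random choices of the algorithm, and the coefficients of all other levels. Fix $m\ge1$ and one of the $3^{4m}$ words of $4m$ test outcomes. Consider the run in which the first $4m$ tests of level $k$ are declared to have these outcomes, while each declared hit reveals the true coefficients.

This run depends on the coefficients of level $k$ only through those already revealed. Given its history, the others remain independent and uniform. At a declared fresh hit, a product equal to $1$ carries an unrevealed coefficient. The conditional probability that the declaration is true is therefore at most

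$$\theta:=\frac{27r_{k-1}}{r_k/(8d^3)}=216d^3q .$$

Whether it is true is determined by the coefficients then revealed. Hence the first $m$ declared fresh hits exist and are all true with probability at most $\theta^m$.

The actual run agrees with the declared run for its own word of outcomes, padded arbitrarily if it is shorter than $4m$. So the probability of $m$ or more fresh hits among its first $4m$ tests of level $k$ is at most $(81\theta)^m$. Summing over $m$ and $k$ gives at most $162d\theta<0.04$. Outside this event, at most a quarter of the tests of each level are fresh hits.

*Counting.* Let $T_k$ be the number of tests of level $k$, and let $T_{d+1}$ be the number of promoted hits of level $d$. For every $k\le d$, level $k$ then has exactly $T_{k+1}$ promoted hits. The closed $|\cdot|_k$-balls of radius $6r_k$ around them are disjoint.

Every hit that is not fresh has an earlier hit within $2r_k$. Tracing back at most three times, we see that each ball contains either a fresh hit or four different tests. Outside the exceptional event,

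$$T_{k+1}\le T_k/4+T_k/4=T_k/2 .$$

Since $T_1<2^d$, we get $T_{d+1}=0$, and the simulation does not abort. $\square$

## 5. The tractability threshold

We can now state the main result.

**Theorem 5.1.** *There are absolute constants $c,C,D_0>0$ such that, for all $n$, all $\boldsymbol\varepsilon\in R^n_{++}$ and $0<\eta\le1/2$:*

(a) *$Q(\boldsymbol\varepsilon,\eta)\le n^216^D\big(C(D+1)^2\ell\big)^{\nu+1}$, with $\ell$ and $\nu\le2D$ as in Proposition 3.3;*

(b) *if $D\ge D_0$, then $Q(\boldsymbol\varepsilon,\eta)\ge\exp\big(c\sqrt{D/\ln D}\,\big)$.*

The proof uses a reduction lemma. It joins coordinates into chains, so that the regularization acts on the mappings of Section 4 only through products of many parameters.

**Lemma 5.2.** *Let $(h,w,\mu)$ be admissible and $b=\pm1$. Put $\lambda=w^2\mu^{-1}d^{-C_1d}$, where $C_1$ is a sufficiently large integer constant, and $H=2\beta^dG$. Suppose that $d+1$ disjoint chains of coordinates $x_{i,1},\dots,x_{i,m_i}$, $0\le i\le d$, have parameters $\varepsilon_{i,j}<1$ with*

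$$\pi_i:=\prod_{j=1}^{m_i}\varepsilon_{i,j}\le\lambda/2 .$$

*Write $z=(x_{1,m_1},\dots,x_{d,m_d})$ and define*

$$
\begin{aligned}
f_{0,1}(x)&=-\lambda\,b\,B(t(Hz)),\\
f_{i,1}(x)&=\lambda A_i(t(Hz))&&(1\le i\le d),\\
f_{i,j}(x)&=-x_{i,j-1}&&(0\le i\le d,\ j\ge2).
\end{aligned} \tag{5.1}
$$

*Let all other components of $f$ be zero. Then $f\in\mathcal F_n$ and $x_{0,m_0}(\boldsymbol\varepsilon)=b$.*

**Proof.** We have $\|H\|\le d^{Cd}$ and $\|H^{-1}\|\le1/2$. By the chain rule, the first and second derivatives of $A(t(Hz))$ and $B(t(Hz))$ have norm at most $\mu w^{-2}d^{Cd}$. For large $C_1$, the three norm conditions of Definition 2.1 therefore hold.

Let $\varphi(z)=\lambda A(t(Hz))$. Its Jacobian is

$$\varphi'=\frac{2\beta^d\lambda}{w}\,A'\,(\mathrm{Id}-h')\,G .$$

By Lemmas 4.1(a) and 4.2, this matrix is totally nonnegative, and hence a $\mathbf P_0$-matrix.

Suppose that $(f'(x)+P)u=0$ with $P$ positive diagonal. The rows with $j\ge2$ give $u_{i,j-1}=p_{i,j}u_{i,j}$. The first rows of chains $1,\dots,d$ then give

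$$\Big(\varphi'(z)+\operatorname{diag}\big(\textstyle\prod_jp_{i,j}\big)\Big)(u_{1,m_1},\dots,u_{d,m_d})^T=0 .$$

By Theorem 2.2(a), $u$ vanishes on these chains. The remaining rows now force $u=0$. By Theorem 2.2(a) and (b), $f$ is a $\mathbf P_0$-function.

It remains to exhibit the regularized solution. For $\|\tau\|\le d+1$, the triangular system $y=h(y)+w\tau$ has a unique solution $y(\tau)$. It is continuous in $\tau$ and has norm at most $2$. So $z(\tau)=H^{-1}y(\tau)$ has norm at most $1$. By Lemma 4.1(b) and Theorem 2.3, the mapping

$$\tau\mapsto A(\tau)+\lambda^{-1}\operatorname{diag}(\pi_1,\dots,\pi_d)\,z(\tau)$$

has a zero in this cube. For the corresponding $z$, set

$$x_{i,j}=\varepsilon_{i,j+1}\cdots\varepsilon_{i,m_i}\,z_i\quad(i\ge1),\qquad x_{0,j}=b\min\Big\{1,\frac{\lambda}{\varepsilon_{0,1}\cdots\varepsilon_{0,j}}\Big\},$$

and let all other coordinates be zero.

This point lies in $K$, and $f_{\boldsymbol\varepsilon}$ vanishes there outside chain $0$. Since $B(\tau)=1$, each component in chain $0$ either vanishes, or has sign $-b$ while its coordinate equals $b$. The point therefore solves $\mathrm{BVI}(f_{\boldsymbol\varepsilon},K)$. By Theorem 2.2(c) it is $x(\boldsymbol\varepsilon)$, and $\pi_0<\lambda$ gives $x_{0,m_0}=b$. $\square$

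**Proof of Theorem 5.1.** Part (a) is Proposition 3.3.

For part (b), take $w,\mu,h,b$ from Proposition 4.4. Then $\ln(2/\lambda)\le Cd\ln d$. If $D$ is large, we can choose $d\ge c\sqrt{D/\ln D}$ such that

$$(d+1)\big(\ln(2/\lambda)+1\big)\le D .$$

Each coordinate contributes less than $1$ to the deficit. From the coordinates with $\varepsilon_i<1$ we can therefore form, greedily, $d+1$ disjoint chains, each contributing at least $\ln(2/\lambda)$. As $s\le e^{-(1-s)}$, each chain has $\pi_i\le\lambda/2$.

Let $f$ be given by (5.1). The chains and $\lambda$ do not depend on $h$ or $b$, so one evaluation of (4.1) supplies one evaluation of $f$. By Lemma 5.2, a point within $1/2$ of $x(\boldsymbol\varepsilon)$ reveals $b$. An algorithm that succeeds with probability $2/3$ on all of $\mathcal F_n$ thus guesses $b$ with probability at least $2/3$. By Proposition 4.4, it needs at least $2^d$ evaluations. $\square$

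The function (5.1) satisfies Lemma 5.2 for every smaller positive parameter vector as well. So the same lower bound applies to locating an accumulation point of $x(\boldsymbol\varepsilon')$ as $\boldsymbol\varepsilon'\to0$.

Since $D(\varepsilon\mathbf e)=n\max\{0,1-\varepsilon\}$, Theorem 5.1 has the following consequences.

**Corollary 5.3.** *As $n\to\infty$, the following hold:*

(a) *If $\ell\le n^{O(1)}$, then $Q(\boldsymbol\varepsilon,\eta)\le\exp((\ln n)^{O(1)})$ if and only if $D\le(\ln n)^{O(1)}$.*

(b) *$Q(\varepsilon\mathbf e,1/2)$ is polynomially bounded if $\varepsilon\ge1-O(\ln n)/n$. It is superpolynomial if $0<\varepsilon\le1-(\ln n)^3/n$.*

(c) *For each fixed $\varepsilon\in(0,1)$, there is $c_\varepsilon>0$ with $Q(\varepsilon\mathbf e,1/2)\ge\exp(c_\varepsilon\sqrt{n/\ln n})$.*

Hardness persists when a program for $f$ is available. A *verifiable line* is a sequence of integers $v_0,\dots,v_{2^d-1}\in[0,2^m)$. It is described by $v_0$ and Boolean circuits $S,W$ such that $S(i,v_i)=v_{i+1}$, and $W(i,v)=1$ exactly when $v=v_i$. The task is to find the last term.

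This task is hard under the obfuscation and one-way function assumptions of Bitansky, Paneth and Rosen [3]. It also includes the promise version of Unique End of Potential Line [7]: take $v_i$ to be the last vertex of potential at most $i$. The checkpoint scheme in the next proof is adapted from the discrete reduction in [7].

**Theorem 5.4.** *Fix $\varepsilon\in(0,1)$. Finding the last term of a verifiable line reduces in polynomial time to $m$ instances of the following problem: given a polynomial-time program evaluating some $f\in\mathcal F_n$ and its Jacobian at rational points, find a point within distance $1/2$ of $x(\varepsilon\mathbf e)$.*

**Proof.** It suffices to recover one binary digit of the last term, encoded as $b=\pm1$. Put

$$q=\frac{2^{-m}}{16d^2},\qquad r_k=q^{d-k+1},\qquad w=\frac{r_1}{8(d+2)} .$$

Given $y\in R^d$, set $i_d=0$. For $k=d,\dots,1$, define

$$u_k=v_{i_k+2^{k-1}},\qquad e_k=\Big|\frac{y_k}{r_k}-u_k\Big|,\qquad i_{k-1}=\begin{cases}i_k+2^{k-1}&\text{if }e_k<1/4,\\ i_k&\text{otherwise.}\end{cases}$$

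For $1\le k<d$, let $\gamma_k(e)=1-\chi(8d\,|e-\frac14|-k)$. This function vanishes near $e=1/4$ and equals $1$ when $|e-\frac14|\ge\frac18$. Also, $\gamma_k(e)>0$ implies $\gamma_l(e)=1$ for all $l<k$. Put

$$h_k(y)=r_ku_k\prod_{j>k}\gamma_k(e_j).$$

This function depends only on $y_{k+1},\dots,y_d$. If no $e_j$ with $j>k$ equals $1/4$, then $u_k,\dots,u_d$ are locally constant. Otherwise, for the largest such $j$, the number $u_j$ is locally constant and $h_k$ vanishes near $y$. Thus $h$ is $C^2$. We have $\|h\|\le2^mq$ and $\|h'\|\le16d^22^mq=1$, so $(h,w,\mu)$ is admissible with $\mu=Cd^22^m/r_1^2$.

Now $\ln(1/\lambda)$ is polynomial in $d$ and $m$. Lemma 5.2 therefore gives $f\in\mathcal F_n$, with $n$ polynomial, whose regularized solution reveals $b$. It remains to evaluate $f$ efficiently.

For $j=d,\dots,1$, apply $W(i_j+2^{j-1},\cdot)$ to an integer nearest to $y_j/r_j$. This either finds $u_j$ or shows that $e_j\ge1/2$. We thus know every $i_j$ and every factor $\gamma_k(e_j)$. We also know $v_{i_0}$: it is $u_j$ for the smallest $j$ with $e_j<1/4$, or $v_0$ if there is no such $j$.

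Suppose that $|t_j|<d+2$ for all $j<k$. We claim that $h_k(y)$ can be computed. This is clear if $u_k$ has been found or if the product defining $h_k$ vanishes. In the remaining case $e_k\ge1/2$, and $\gamma_l(e_j)=1$ whenever $l<k\le j$. Downward induction on $j<k$ gives $h_j=r_ju_j$, and then $e_j<1/8$ because $|y_j-h_j|<r_1/8$. Hence $i_0=i_k+2^{k-1}-1$ and $u_k=S(i_0,v_{i_0})$. This proves the claim.

We can therefore compute $t_1,t_2,\dots$ in turn. If one of them has modulus at least $d+2$, Lemma 4.1(c) lets us stop. If none does, the same downward induction gives $e_j<1/8$ for all $j$. Then $i_0=2^d-1$, and $b$ is known. In either case, (5.1) and its Jacobian are computed exactly from piecewise polynomial formulas in polynomial time. $\square$

Several questions remain open. The exponents in (1.2) do not match: up to logarithms, the true one lies between $\sqrt D$ and $D$. The upper bound counts evaluations only, and not the work of solving the linearized problems. The lower bounds concern the distance to $x(\boldsymbol\varepsilon)$ for nonlinear $f$. They do not settle the affine case, or the cost of finding a point whose residual is below a fixed constant.

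## References

[1] J. Baligács, Y. Disser, N. Mosis, Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748, 2026.

[2] E. Batziou, J. Fearnley, A. Hollender, R. Savani, No polynomial-time algorithm for Tarski fixed points unless cryptographic assumptions fail, arXiv:2611.27977, 2026.

[3] N. Bitansky, O. Paneth, A. Rosen, On the cryptographic hardness of finding a Nash equilibrium, in: Proc. 56th IEEE Symposium on Foundations of Computer Science, 2015.

[4] X. Chen, R. Gao, Y. Li, A. Rubinstein, M. Yannakakis, Tarski fixed points in quasi-FPT queries, arXiv:2610.07055, 2026.

[5] K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, in: Proc. 11th Innovations in Theoretical Computer Science Conference, 2020.

[6] F. Facchinei, C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999) 1150–1161.

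[7] J. Fearnley, S. Gordon, R. Mehta, R. Savani, Unique end of potential line, J. Comput. System Sci. 114 (2020) 1–35.

[8] M. Fiedler, V. Pták, Some generalizations of positive definiteness and monotonicity, Numer. Math. 9 (1966) 163–172.

[9] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989) 379–416.

[10] N.H. Josephy, Newton's method for generalized equations, Technical report, Mathematics Research Center, University of Wisconsin, Madison, 1979.

[11] J.J. Moré, W.C. Rheinboldt, On P- and S-functions and related classes of n-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45–68.

[12] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010) 52–78.

[13] G. Ravindran, M.S. Gowda, Regularization of $\mathbf P_0$-functions in box variational inequality problems, SIAM J. Optim. 11 (2000) 748–760.

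[14] S. Shellman, K. Sikorski, A recursive algorithm for the infinity-norm fixed point problem, J. Complexity 19 (2003) 799–834.

[15] R. Sznajder, An application of anisotropic regularization to the existence of weak Pareto minimal points, J. Math. Anal. Appl. (2003).

[16] R. Sznajder, M.S. Gowda, On the limiting behavior of the trajectory of regularized solutions of a $\mathbf P_0$-complementarity problem, in: M. Fukushima, L. Qi (Eds.), Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer Academic, Boston, 1998, pp. 371–379.
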